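# The spectral gap of sparse random Markov generators and the exceptional role of gamma weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov generators whose rates are independent, identically distributed weights on a directed graph with $D$ vertices and fixed in- and out-degree $\varphi$. Nakerst, Denisov and Haque conjectured that on a random regular graph the spectral gap is asymptotically the smallest exit rate, and they asked about other graphs. We prove their conjecture for every fixed $\varphi\ge2$, with Poisson statistics for the slowest modes, when the weights have finite moments and a density $\sim c_0w^{\alpha-1}$ at zero with $\varphi\alpha>1$. On other graphs one family of weights is exceptional. For gamma weights of shape $\alpha$, which include $\chi_2^2$, the gap is at least $D^{-1/\alpha-o(1)}$ on *every* sequence of regular expanders. For $\varphi\ge3$ and any other nonconstant law with a finite positive and a finite negative moment, there are regular expanders on which the gap falls below any prescribed power of $D$. For gamma weights we also bound the gap on all regular graphs of isoperimetric dimension $d>2$. We find its asymptotics when $d>2\varphi\alpha>2$ and every cut with at most $\varphi$ outgoing edges isolates a vertex.

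## I. Introduction

A system that jumps among $D$ states obeys a master equation $\dot p=\mathcal Kp$. Its slowest relaxation rate is the spectral gap $\gamma_*$ of the Kolmogorov operator $\mathcal K$. Random Kolmogorov operators were first studied in dense and moderately sparse regimes [1–3]; Ref. [4] gives a recent account.

Nakerst, Denisov and Haque [5] placed iid weights on a random directed graph of degree $\varphi$. From numerics for $\chi_2^2$ and uniform weights they conjectured that

$$\gamma_*\approx\min_xJ_x,\tag{1}$$

where $J_x$ is the total rate out of $x$. The gap would then depend only on the left tail of the weights. They asked for a rigorous treatment, and whether the picture survives on other sparse graphs or under locality constraints.

For reversible chains, relations like (1) are known for trap models [6] and random conductances [7]. Without reversibility the steady state is unknown and the slow eigenvalues could be complex. The closest nonreversible results are of two kinds. Bordenave, Caputo and Salez [8] proved cutoff for discrete-time chains with randomly placed transitions. Sabot [9,10] proved transience and studied the invariant density for walks in Dirichlet environment on $\mathbb Z^d$, $d\ge3$.

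We prove (1) for fixed $\varphi$ under the assumptions in the abstract. We then show that the two weight distributions of Ref. [5] behave quite differently once the graph is not random. Gamma weights allow estimates on all regular graphs of isoperimetric dimension above two. For $\varphi\ge3$, every other nonconstant law with mild moment bounds can produce a systematic drift, strong enough to trap the chain on an expander. In particular, the left tail does not determine the gap on general expanders.

The positive result rests on Sabot's time-reversal lemma [9,11] and on a cutset bound of Easo, Severo and Tassion [12]. The nearest precedent for the converse is Poudevigne's theorem [13] that, on suitable graphs, the only nondeterministic independent environments with an independent time reversal are Dirichlet. We show that even a coarse consequence of that symmetry, a fixed polynomial bound on the gap, forces gamma weights.

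Section II fixes notation, Section III states the results, and Section IV discusses them. The proofs are in Appendices A–D.

## II. Sparse Kolmogorov operators

### A. Basic information

Let $G=(V,E)$ be a directed graph with $D$ vertices and all in- and out-degrees equal to a fixed $\varphi\ge2$. Loops and repeated edges are excluded, and opposite edges are allowed. "Connected" refers to the underlying undirected graph. A connected regular graph is strongly connected.

An edge $e=(e^-,e^+)$ carries the rate $w_e>0$, and the rates are iid. Put

$$J_x=\sum_{e^-=x}w_e,\qquad \tau_x=1/J_x,\qquad P(e^-,e^+)=\omega_e=w_e/J_{e^-}.$$

Then $-\mathcal K^{T}=J(I-P)$, where vectors act as diagonal matrices. We order the nonzero eigenvalues $\lambda_1,\lambda_2,\dots$ of $-\mathcal K$ by increasing real part, so that $\gamma_*=\operatorname{Re}\lambda_1$.

Let $\pi$ be the stationary law of the jump chain $P$. The steady state of $\mathcal K$ is $m=\pi\tau/\pi(\tau)$. Define

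$$Q_e=\pi(e^-)\omega_e,\qquad \nabla f(e)=f(e^+)-f(e^-),\qquad \mathcal E(f)=\tfrac12\sum_eQ_e|\nabla f(e)|^2 .$$

If $J(I-P)f=\lambda f$ with $\lambda\neq0$, then

$$m(f)=0,\qquad \mathcal E(f)=\operatorname{Re}\lambda\sum_x\pi(x)\tau_x|f(x)|^2.\tag{2}$$

On a graph with short cycles, the chain may return to a slow state several times before it escapes. To account for this, set

$$Z=\int_0^\infty\big(e^{s(P-I)}-\mathbf 1\pi\big)\,ds,\qquad g_x=Z(x,x)>0,\qquad r_x=J_x/g_x .$$

We call $r_x$ the escape rate. We write $r_{(j)}$ and $J_{(j)}$ for the $j$th smallest values.

### B. Graphs and weights

Let $\partial S$ be the set of edges leaving $S$. A sequence of graphs has *isoperimetric dimension* $d\in(2,\infty]$ if, for some fixed $h>0$,

$$|\partial S|\ge h|S|^{1-1/d}\quad\text{whenever }|S|\le D/2.\tag{3}$$

Expanders are the case $d=\infty$.

**Condition (W).** The weights have all positive moments and a density $\sim c_0w^{\alpha-1}$ as $w\to0$, with $c_0>0$ and $\beta:=\varphi\alpha>1$.

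Both $\chi_2^2$ and uniform weights satisfy (W) with $\alpha=1$. "Whp" means with probability tending to one as $D\to\infty$. Constants $c,C$ do not depend on $D$.

## III. Spectral gap

We say that the **edge law** holds if, for every fixed $k$:

1. whp $\lambda_1,\dots,\lambda_k$ are real and simple, and $\lambda_j/r_{(j)}\to1$ in probability for $j\le k$;
2. for a scale $a=D^{1/\beta+o(1)}$ depending only on $P$, the vector $(a\lambda_1,\dots,a\lambda_k)$ converges in law to the first $k$ points of the Poisson process on $(0,\infty)$ with intensity $\beta s^{\beta-1}ds$.

In particular, $\mathbb P(a\gamma_*>s)\to e^{-s^\beta}$.

### A. Gap and smallest escape rate

The edge law follows from a weighted Poincaré inequality.

**Proposition 1.** *Assume (W). Suppose there is $p>\beta$ such that, for every $\varepsilon>0$, the following holds whp. We have $\min\pi\ge e^{-\log^3D}$, and there are numbers $\rho_x\ge1$, depending only on $P$, with $\sum_x\rho_x^p\le D^{1+\varepsilon}$, such that every $f$ admits a constant $c_f$ with*

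$$\sum_x\pi(x)\sigma_x|f(x)-c_f|^2\le\|\sigma\rho\|_p\,\mathcal E(f)\qquad\text{for all }\sigma\ge0.\tag{4}$$

*Then the edge law holds.*

Norms are taken with respect to counting measure.

### B. Random regular graphs

**Theorem 1.** *Let $\varphi\ge2$, let $G$ be a uniformly random $\varphi$-regular directed graph, and assume (W). Then the edge law holds with*

$$a=(bD)^{1/\beta},\qquad b=\frac{(c_0\Gamma(\alpha))^\varphi}{\Gamma(\beta+1)}.$$

*Moreover, $\lambda_j/J_{(j)}\to1$ in probability for every fixed $j$.*

The case $j=1$ is conjecture (1). For uniform weights $a=(D/\varphi!)^{1/\varphi}$, as predicted in Ref. [5].

### C. Gamma weights on arbitrary graphs

**Theorem 2.** *Let the weights be gamma distributed with shape $\alpha>0$, and put $\beta=\varphi\alpha$. Take any sequence of $\varphi$-regular graphs satisfying (3) with $d\in(2,\infty]$.*

*(a) Let $\kappa\ge1$ be an integer such that $|\partial S|\ge\kappa$ for all nonempty proper $S$. For every $\varepsilon>0$, whp both $1/\gamma_*$ and the total variation mixing time are at most*

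$$D^{\max\{2/d,\;1/(\kappa\alpha)\}+\varepsilon}.$$

*(b) If $d>2\beta>2$, and $|\partial S|>\varphi$ whenever $2\le|S|\le D/2$, then the edge law holds.*

*(c) Suppose $V=(\mathbb Z/L\mathbb Z)^d$ with $d\ge3$ and edges $x\to x+v$. Here $v$ runs over a fixed set of $\varphi$ integer vectors of coordinate sum $1$ that contains the standard basis. If $\beta>d$, then $\gamma_*=L^{-2+o(1)}$ in probability.*

As an example, take the nearest-neighbor torus of side $L$ in dimension $d\ge3$, with independent rates in the two directions of each edge. It mixes in time at most $L^{2+o(1)}$ for $\alpha\ge1/4$, and it obeys the edge law for $1/(2d)<\alpha<1/4$. The value $1/4$ also appears in the reversible model [7]. Part (c) shows that the exponent $2/d$ in (a) can be attained.

### D. Other weights

**Theorem 3.** *Let $\varphi\ge3$. Suppose the weights are neither constant nor gamma distributed, and that $\mathbb E(w^s+w^{-s})<\infty$ for some $s>0$. Then for every $A$ there is a sequence of $\varphi$-regular expanders on which $\gamma_*\le D^{-A}$ whp.*

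These graphs are deterministic. They and their expansion constant depend on $A$ and on the weight distribution, but not on the sampled weights. Combining Theorem 3 with the case $\kappa=1$ of Theorem 2(a) gives a characterization.

**Corollary.** *Let $\varphi\ge3$, and let the weights be nonconstant with $\mathbb E(w^s+w^{-s})<\infty$ for some $s>0$. The following are equivalent.*

1. *There is $A<\infty$ such that $\gamma_*\ge D^{-A}$ whp on every sequence of $\varphi$-regular expanders.*
2. *The weights are gamma distributed.*

## IV. Discussion

### A. Summary of results

Two different mechanisms lead to the edge law. On a random regular graph, small sets contain too few edges to confine the chain, whatever the weight distribution. On a general graph, gamma weights make $\log m$ a difference of two linear statistics of independent variables, and this rules out large potential wells. If neither mechanism is present, iid disorder can build such wells.

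### B. Open questions

1. Does the edge law fail on tori throughout the range $d<2\beta$? Theorem 2(c) covers only driven tori with $d<\beta$.
2. Does large girth suffice for the edge law on expanders with non-gamma weights?
3. We have not treated growing $\varphi$, the edge law for $\beta\le1$, or the horizontal extent of the spectrum.

## Appendix A: Proof of Proposition 1

We condition on a matrix $P$ satisfying the hypotheses. Put $\eta=(1/\beta-1/p)/2$. Choose $\delta,\delta',\varepsilon$ in this order, each small in terms of $p$, $\beta$ and its predecessors.

### 1. Exit rates

Let $p_0$ be the weight density. At one vertex, $(J,\omega)$ has joint density $s^{\varphi-1}\prod_ip_0(s\omega_i)$. Hence, given $P$, the $J_x$ are independent and

$$\mathbb P(J_x\le s\mid P)=(1+o(1))\,b_xs^\beta\qquad(s\to0),\tag{A1}$$

uniformly in $P$. The $b_x$ are positive iid functions of the rows of $P$. They are bounded, as (A1) at one small $s$ shows, and their mean is $\lim_{s\to0}s^{-\beta}\mathbb P(J\le s)=b$. In particular, $\mathbb P(\tau_x>s\mid P)\le Cs^{-\beta}$ for all $s$. Also $1/\pi(\tau)\le\max J\le D^{o(1)}$ whp.

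### 2. The matrix $Z$

Put $t=2\|\rho\|_p(1+\log^3D)$. With $\sigma=1$, inequality (4) gives $L^2(\pi)$ decay at rate $1/\|\rho\|_p$. Therefore

$$\big|e^{s(P-I)}(x,y)/\pi(y)-1\big|\le e^{-s/t}\qquad(s\ge t).$$

Writing $\Lambda=\int_0^te^{s(P-I)}ds$, we obtain

$$|Z(x,y)-\Lambda(x,y)|\le2t\pi(y),\qquad \sum_y|Z(x,y)|\le3t,\qquad \sum_x\pi(x)|Z(x,y)|\le3t\pi(y).\tag{A2}$$

We have $(I-P)Z=I-\mathbf 1\pi$. This identity, the maximum principle and (A2) give

$$-2t\pi(y)\le Z(x,y)\le g_y,\qquad g_y\ge1-3t\pi(y).\tag{A3}$$

The function $f=Z(\cdot,y)$ has $\pi(f)=0$ and $\mathcal E(f)=\pi(y)g_y$. Apply (4) with $\sigma=\mathbf 1_{\{y\}}$ and with $\sigma=1$. This gives $|g_y-c_f|^2\le\rho_yg_y$ and $|c_f|^2\le t\pi(y)g_y$, so

$$g_y\le2\rho_y+2t\pi(y).\tag{A4}$$

Equations (A2)–(A4) use only (4) and the lower bound on $\pi$.

By the bound on $\sum\rho_x^p$, we have $t\le D^{1/\beta-\eta}$. Define $a^\beta=\sum_xb_xg_x^\beta$. By (A3), all but $6t=o(D)$ vertices have $g_x\ge1/2$. Together with (A4), this gives $cD\le a^\beta\le CD^{1+\varepsilon}$ whp.

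Since $\max g_x/a\to0$, (A1) gives $\sum_x\mathbb P(ar_x\le s\mid P)\to s^\beta$, with uniformly small terms. Thus the points $ar_x$ converge to the required Poisson process.

### 3. Eigenvalues of small modulus

The matrix $R=(I-\mathbf 1m)Z\tau$ maps into $\{f:m(f)=0\}$ and inverts $J(I-P)$ there. Its eigenvalues are therefore $0$ and the $1/\lambda_j$. Put

$$n_y=g_y\tau_y=1/r_y,\qquad T=\{y:n_y> aD^{-\delta}\}.$$

Whp $\max n_y\le a\log D$.

For $s=aD^{-\delta}$ and for $s=a\log D$, whp

$$\max_x\sum_{y:\,n_y\le s}|R(x,y)|\le Cs\log D.\tag{A5}$$

It suffices to prove this for $Z\tau$. By (A3), $|Z(x,y)|\le Z(x,y)_++2t\pi(y)$. The variables $Z(x,y)_+\tau_y\mathbf 1\{n_y\le s\}$ are independent in $y$, lie in $[0,s]$, and have total mean $O(t)=o(s)$. Chernoff's bound and a union bound over $x$ control their sums. The remaining term $2t\pi(\tau)$ has mean $O(t)$.

Next, for every $x\in T$,

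$$\sum_{y\in T}\big|R(x,y)-n_y\mathbf 1\{x=y\}\big|\le S_1\,a\log D+\frac{S_2+S_3\,a\log D}{\pi(\tau)},\tag{A6}$$

where

$$S_1=\sum_{z,y\in T,\ z\ne y}\frac{|Z(z,y)|}{g_y},\qquad S_2=\sum_{z\ne y}\pi(z)\tau_z|Z(z,y)|\tau_y,\qquad S_3=\sum_{y\in T}\pi(y)\tau_y .$$

We have $\mathbb P(y\in T\mid P)\le2b_y(g_yD^\delta/a)^\beta$, and $y\in T$ forces $\tau_y\ge cD^{\eta-\delta}$. By (A2), the conditional means of $S_1,S_2,S_3$ are at most

$$CD^{2\beta\delta}(t/a)^\beta,\qquad Ct,\qquad CD^{-(\beta-1)(\eta-\delta)},$$

respectively. Hence (A6) is at most $aD^{-\delta}$ whp.

Let $v=1$ on $T$ and $v=D^{\delta/2}$ elsewhere. By (A5) and (A6), all absolute row sums of $v^{-1}Rv-\operatorname{diag}(n\mathbf 1_T)$ are at most $aD^{-\delta/3}$. By Gershgorin's theorem, the spectrum of $R$ lies in the discs of that radius around $0$ and the $n_y$, $y\in T$.

By the Poisson limit, whp the discs around the $k+1$ largest $n_y$ are disjoint from all other discs. Each therefore contains exactly one eigenvalue. This eigenvalue is real because $R$ is real.

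### 4. Oscillating modes

It remains to exclude eigenvalues with small real part and large modulus. Let $u=D^{1/\beta-\delta'}$ and $U=\{x:\tau_x\rho_x\ge u\}$. Whp

$$\|\tau\rho\mathbf 1_{U^c}\|_p\le D^{1/\beta-2\varepsilon},\qquad m(U)=o(1),\qquad \max_U\rho\le D^{\delta/4}.\tag{A7}$$

Each bound follows from Markov's inequality.

- The $p$th power of the norm has mean at most $Cu^{p-\beta}\sum\rho_x^\beta\le CD^{p/\beta+\varepsilon-\delta'(p-\beta)}$.
- Membership in $U$ forces $\tau_x\ge D^{\eta-\delta'}$, so $m(U)$ is bounded in the same way as $S_3/\pi(\tau)$.
- The expected number of $x\in U$ with $\rho_x>D^{\delta/4}$ is at most $CD^{\varepsilon+\beta\delta'-(p-\beta)\delta/4}$.

Let $\lambda\neq0$ be an eigenvalue with $\operatorname{Re}\lambda\le D^{-1/\beta+\varepsilon}$, and normalize its eigenfunction by $m(|f|^2)=1$. Equations (2), (4) and (A7) give $\sum_{U^c}m|f-c_f|^2\le D^{-\varepsilon}$. Since $m(f)=0$ and $m(U)=o(1)$, Cauchy–Schwarz gives $c_f=o(1)$. Thus $\sum_Um|f|^2=1-o(1)$.

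The eigenvalue equation and Jensen's inequality now give

$$|\lambda|^2\sum_Um|f|^2=\sum_UmJ^2|f-Pf|^2\le2\max_UJ\cdot\operatorname{Re}\lambda .$$

As $\max_UJ\le D^{\delta/4}/u$, we get $|\lambda|\le D^{-1/\beta+\delta/4}$. So $1/|\lambda|$ exceeds the Gershgorin radius by a power of $D$, and $\lambda=(1+o(1))r_y$ for the corresponding disc. The first $k$ discs therefore contain $1/\lambda_1,\dots,1/\lambda_k$. ∎

## Appendix B: Proof of Theorem 1

We use four standard properties of the random graph.

- **(G1)** Whp it is an expander.
- **(G2)** For each $\eta>0$ there is $\delta>0$ such that whp every set $S$ with $|S|\le\delta D$ spans at most $(1+\eta)|S|$ edges.
- **(G3)** The expected number of directed cycles of length $\ell\le2\log D$ is at most $C(2\varphi)^\ell$.
- **(G4)** For small $c$, whp all but $\sqrt D$ vertices $x$ have the property that distinct directed walks of length at most $c\log D$ ending at $x$ start at distinct vertices.

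All four are first-moment bounds in the configuration model, which is simple with probability bounded below. For sets of size $s$, the union bounds for (G1) and (G2) are $(hs+1)[(s/D)^{1-h}(e\varphi/h)^{2h}]^s$ and $[C(s/D)^\eta]^s$.

### 1. Almost stationary measures

**Lemma 1.** *Whp every probability measure $\mu$ with $\|\mu P-\mu\|_1\le(\log D)^{-2}$ charges more than $D/2$ vertices.*

*Proof.* Let $B_\zeta$ be the set of vertices with an outgoing $\omega_e<\zeta$, where $\zeta<1/2$. Vertices belong to it independently, with a probability $q$ that tends to $0$ with $\zeta$.

Fix $\chi>0$ and put $n=\lceil\log D\rceil$. Consider the event that every simple directed path with at most $n$ edges has at most $\chi n$ vertices in $B_\zeta$, and that every directed cycle of length $\ell\le n$ has at most $\chi\ell$. It fails with probability at most

$$CnD(2\varphi q^\chi)^n+C\sum_{\ell\ge1}(4\varphi q^\chi)^\ell,$$

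which is as small as we wish for small $\zeta$. Every walk decomposes into a simple path and cycles. So on this event, at most $2\chi n$ steps of any $n$-step walk start in $B_\zeta$. Averaging $\mu P^j(B_\zeta)$ over $j<n$ gives

$$\mu(B_\zeta)\le2\chi+o(1).\tag{B1}$$

Choose a random edge with law $F_e=\mu(e^-)\omega_e$, and put $\check\omega_e=F_e/(\mu P)(e^+)$. Let $H_-$ be its entropy given its tail, and $H_+$ its entropy given its head. Since $\mu$ and $\mu P$ are close,

$$H_--H_+=H(\mu P)-H(\mu)=o(1).$$

Choose $\zeta_0$ so that (B1) holds with $\chi=1/8$. Outside $B_{\zeta_0}$ each row of $P$ has entropy at least $\zeta_0$, so $H_-\ge\zeta_0/2$.

Now choose $\chi$ small in terms of $\zeta_0$. Then choose $\zeta$ for (B1), put $\eta=\chi\zeta/(\varphi+2)$, and take $\delta$ from (G2). Let $v=\max(\mu,\mu P)$.

Suppose that at most $\delta D$ vertices have $v>\eta/D$. Integrating (G2) over the level sets of $v$ gives

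$$\sum_{e:F_e>0}\frac{F_e}{\max(\omega_e,\check\omega_e)}\le\sum_e\min\{v(e^-),v(e^+)\}\le1+(\varphi+1)\eta+o(1).$$

Hence $F\{\max(\omega,\check\omega)\le1-\zeta\}\le\chi$. An edge with $\omega_e>1-\zeta$ has its tail in $B_\zeta$, so $F\{\check\omega\le1-\zeta\}\le4\chi$. The edge can thus be guessed from its head with error probability at most $4\chi$. For small $\chi$, Fano's inequality gives $H_+\le\zeta_0/4$, a contradiction.

Consequently the set $V_s=\{\mu\ge s/D\}$ has at least $\delta D/2$ elements for $s=\eta/2$. Choose $\zeta'$ so that whp fewer than $h\delta D/4$ edges have $\omega_e<\zeta'$. If $\delta D/2\le|V_s|\le D/2$, then by (G1) at least $h\delta D/(4\varphi)$ vertices outside $V_s$ have $\mu P\ge s\zeta'/D$. All but $o(D)$ of them lie in $V_{s\zeta'/2}$. After boundedly many repetitions the level set has more than $D/2$ elements.

The failure probability was arbitrarily small, so the lemma follows. ∎

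Apply Lemma 1 to $\pi(\cdot\mid S)$ and $\pi(\cdot\mid S^c)$, where $\pi(S)\le1/2$. Both have $\|\mu P-\mu\|_1\le2Q(\partial S)/\pi(S)$, and one of them charges at most $D/2$ vertices. Thus $Q(\partial S)\ge\pi(S)/(2\log^2D)$.

Cheeger's inequality [14] now gives (4) with $\rho\equiv C\log^4D$, $c_f=\pi(f)$ and any $p$. Whp the directed diameter is $O(\log D)$ and $\min\omega\ge D^{-C}$, so $\min\pi\ge e^{-C\log^2D}$. Proposition 1 applies.

### 2. Returns are negligible

Let $x$ have the property in (G4), and put $n=\lfloor c\log D\rfloor$ and $M_x=\max_yP^n(y,x)$. Then $\mathbb EM_x^2\le(\varphi\,\mathbb E\omega^2)^n$, and $\varphi\,\mathbb E\omega^2<1$.

We have $P^j(x,x)=0$ for $1\le j\le n$. Both $\pi(x)$ and $P^j(x,x)$ for $j>n$ are at most $M_x$. By (A2),

$$g_x=1+O(e^{-t}+tM_x).$$

Whp $M_x\le D^{-c'}$ outside a set of $D^{1-c'}$ vertices, for some $c'>0$. Taking $p$ large makes $t$ an arbitrarily small power of $D$. Then $g_x=1+o(1)$ uniformly outside the exceptional set, and $g_x\le3t$ on it.

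It follows that $a^\beta=(1+o(1))bD$. By (A1), whp the exceptional set contains none of the $k$ smallest $J_x$ or $r_x$. Hence $r_{(j)}/J_{(j)}\to1$. ∎

## Appendix C: Proof of Theorem 2

If $d=\infty$, replace it by a large finite value. Put $q=2d/(d-2)$. On a graph of bounded degree, (3) implies the Sobolev inequality [14]

$$\|f-\bar f\|_q\le C\|\nabla f\|_2,\tag{C1}$$

where $\bar f$ is the uniform average. We also use two published results.

**Time reversal** ([9]; [11, Lemma 3]). On a finite strongly connected graph, let the rows of $P$ be independent Dirichlet vectors whose edge parameters have zero divergence. Then $\check\omega_e=\pi(e^-)\omega_e/\pi(e^+)$ has independent Dirichlet rows on the reversed graph, with the same edge parameters.

**Cutsets** [12]. Suppose that in an infinite, connected, locally finite graph the effective resistance from a vertex to infinity is uniformly bounded. Then there is $K$ such that every vertex is separated from infinity by at most $K^n$ minimal edge cutsets of size $n$.

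### 1. The steady state as a linear statistic

For gamma weights, the rows of $P$ are Dirichlet and the $J_x$ are iid gamma variables independent of $P$. By time reversal, the variables

$$\check w_e=\check\omega_eJ_{e^+}=m(e^-)w_e/m(e^+)$$

are therefore again iid, with the law of $w$. Put $\xi=\log w-\mathbb E\log w$ and $\check\xi=\log\check w-\mathbb E\log w$. Let $u$ be $\log m$ minus its uniform average. Then $\nabla u=\xi-\check\xi$.

Define $\theta^x=\nabla(\nabla^*\nabla)^{-1}(\mathbf 1_{\{x\}}-1/D)$. We obtain

$$u(x)=\langle\theta^x,\xi\rangle-\langle\theta^x,\check\xi\rangle.\tag{C2}$$

The two terms depend on each other, but each is a deterministic linear form in iid variables. Moreover,

$$\sum_e|\theta^x_e|^2\le C,\qquad\sum_x|\theta_e^x|^q\le C.\tag{C3}$$

For the first bound, write $\theta^x=\nabla f$ with $\bar f=0$. Then $\|\nabla f\|_2^2=f(x)\le C\|\nabla f\|_2$ by (C1). For the second, the function $x\mapsto\theta_e^x$ has mean zero, and its gradient is an orthogonal projection of $\mathbf 1_{\{e\}}$. So (C1) applies again.

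Fix $\varepsilon>0$ and put $\delta=\alpha\varepsilon/16$. Let $N(x)$ consist of the edges incident to $x$ and the edges with $|\theta_e^x|>\delta$. By (C3), these sets have bounded size, and each edge lies in boundedly many of them.

We have $\mathbb Ee^{s\xi_e}\le e^{Cs^2}$ for $|s|\le\alpha/2$. Chernoff's bound with parameter $\alpha/(2\delta)$ gives

$$\mathbb P\Big(\Big|\sum_{e\notin N(x)}\theta^x_e\xi_e\Big|>\tfrac\varepsilon4\log D\Big)\le CD^{-2},$$

and the same holds for $\check\xi$. Similarly $\max|u|\le C\log D$ whp. Hence $\min m$ and $\min\pi$ are at least $D^{-C}$ whp.

Call an edge *defective* if $\max(|\xi_e|,|\check\xi_e|)>\varepsilon'\log D$. Call $x$ *good* if $N(x)$ contains no defective edge, and *bad* otherwise. Call an edge good if both its endpoints are good. For small $\varepsilon'>0$, whp there are $o(D)$ bad vertices, and $|u(x)|\le\frac34\varepsilon\log D$ at every good vertex.

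Inequality (4) is unchanged if $\pi$ and $Q$ are multiplied by the same constant. Until (C6), normalize them so that

$$Q_e=e^{u(e^-)}w_e=e^{u(e^+)}\check w_e .$$

Then

$$D^{-\varepsilon}\le Q_e\le D^\varepsilon\quad\text{for every edge with a good endpoint.}\tag{C4}$$

### 2. The good core

A *bond* is the set of edges, in both directions, between a connected set and its connected complement. There are at most $D^2K^n$ bonds of size $n$. To see this, attach every pointed graph $(G,y)$ of our sequence, by an edge at $y$, to its own vertex of one 3-regular tree. Resistances within each $G$ are bounded by (C3), so the cutset theorem applies to the resulting graph. A bond separating $x$ from $y$ is a minimal cutset between $x$ and infinity.

If more than half the edges of a given bond of size $n$ are not good, then at least $cn$ of some $Cn$ prescribed edges are defective. Treating $\xi$ and $\check\xi$ separately, this has probability at most $(CD^{-c})^n$. So there is a constant $n_0\ge2$ such that whp every bond of size at least $n_0$ has at least half its edges good.

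**Claim.** There is a constant $n_1$ such that every connected $S$ with $n_1\le|S|\le D/2$ has at least $c|S|^{1-1/d}$ good boundary edges.

The boundary of each component $S_i$ of $V\setminus S$ is a bond. If some $|S_i|\ge D/2$, its bond has at least $h|S|^{1-1/d}\ge n_0$ edges, and we are done.

Otherwise, consider the components with no good boundary edge. Each has bounded size and contains or neighbors a bad vertex, so together they cover $o(D)$ vertices. Every other component has at least $h|S_i|^{1-1/d}/n_0$ good boundary edges. Summing gives at least $cD^{1-1/d}$ good edges, which proves the claim.

By the claim, a component of the graph of good edges has size either below $n_1$ or above $D/2$. The small ones contain or neighbor bad vertices. So there is one component $V^\circ$ of size $D-o(D)$.

Apply the claim to the connected pieces of a subset of $V^\circ$, and use the connectivity of $V^\circ$ for pieces smaller than $n_1$. This shows that $V^\circ$ with its good edges satisfies the undirected form of (3), and hence (C1). The components of $V\setminus V^\circ$, which we call holes, have no good boundary edges. They therefore have fewer than $n_1$ vertices.

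### 3. The holes

Let $G_S(x,x)$ be the expected number of visits to $x$, starting from $x$, before the jump chain leaves $S$. Let $\rho_x^\circ$ be its maximum over connected $S\ni x$ with $|S|\le n_1$. Decomposing the stationary chain into excursions in $S$ gives

$$\pi(x)\le G_S(x,x)\,Q(\partial S).\tag{C5}$$

Take for $S$ the hole containing $x$, or $S=\{x\}$ if $x\in V^\circ$. By (C4), $\pi(x)\le CD^\varepsilon\rho_x^\circ$.

For $x$ in a hole, consider the set reachable from $x$ along edges with $Q_e\ge\pi(x)/(\varphi n_1\rho_x^\circ)$. If this set were contained in the hole, it would violate (C5). So a path of such edges, of length at most $n_1$, leads from $x$ to some $\hat x\in V^\circ$, and

$$\pi(x)|f(x)-f(\hat x)|^2\le C\rho^\circ_x\sum_{e\in\text{path}}Q_e|\nabla f(e)|^2 .$$

Put $\hat x=x$ on $V^\circ$. Each edge and each $\hat x$ is used by boundedly many $x$.

Let $c_f$ be the uniform average of $f$ on $V^\circ$. Hölder's inequality, (C1) on $V^\circ$ and (C4) give

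$$\begin{aligned}\sum_x\pi(x)\sigma_x|f(x)-c_f|^2&\le C\|\sigma\rho^\circ\|_\infty\,\mathcal E(f)+CD^\varepsilon\|\sigma\rho^\circ\|_{d/2}\,\|f-c_f\|^2_{\ell^q(V^\circ)}\\&\le CD^{2\varepsilon}\|\sigma\rho^\circ\|_{d/2}\,\mathcal E(f).\end{aligned}\tag{C6}$$

### 4. Parts (a) and (b)

The integrability of $G_S(x,x)$ was determined by Tournier [15]. A short flow argument, in the spirit of Ref. [10], gives what we need.

By Menger's theorem there are $\kappa$ edge-disjoint simple paths from $x$ to $V\setminus S$. Let $F$ be their union. The escape probability $1/G_S(x,x)$ is at least the probability of each path, and hence at least $\prod_{e\in F}\omega_e^{1/\kappa}$. Since $1/\omega_e=J_{e^-}/w_e$ and $J$ has all positive moments, Hölder's inequality gives $\mathbb E(\rho_x^\circ)^s\le C$ for $s<\kappa\alpha$. The same holds for $\tau_x\rho_x^\circ$, because $\tau$ is independent of $P$ and $\kappa\le\varphi$.

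For $s<\min(d/2,\kappa\alpha)$ we conclude that whp $\|\tau\rho^\circ\|_{d/2}\le\|\tau\rho^\circ\|_s\le D^{1/s+\varepsilon}$. Thus (C6) with $\sigma=\tau$ bounds the Poincaré constant of the continuous-time chain. By (2), this bounds $1/\gamma_*$. The mixing time exceeds the Poincaré constant by at most a factor $C\log(1/\min m)=O(\log D)$. This proves (a).

For (b), some out-neighbor $y$ of $x$ has $P(x,y)\ge1/\varphi$. If $y\notin S$, then $G_S(x,x)\le\varphi$. If $y\in S$, there are $\varphi+1$ edge-disjoint paths from $\{x,y\}$ to $V\setminus S$ that meet $\{x,y\}$ only at their start. Summing over the possible $y$, the same argument gives $\mathbb E(\rho_x^\circ)^s\le C$ for $s<(\varphi+1)\alpha$.

Choose $\beta<p<\min\{d/2,(\varphi+1)\alpha\}$ and put $\rho=CD^{2\varepsilon}\rho^\circ$. Since $\varepsilon$ is arbitrary, Proposition 1 gives (b).

### 5. Part (c)

Every closed directed walk has length divisible by $L$, so $\rho^\circ\equiv1$. Since $\beta>d/2$, inequality (C6) with $\sigma=\tau$ gives $\gamma_*\ge L^{-2-o(1)}$.

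For the upper bound, (C4) and (C5) show that the probability measure $\pi$ satisfies $\max\pi\le D^{-1+o(1)}$. Equations (A2) and (A4) apply with $p=d/2$ and $2L^2\le t\le L^{2+o(1)}$. They give $\Lambda(y,y)\le D^{o(1)}$ for all $y$.

Fix a small $\varepsilon>0$. By the Markov property, the number of visits to $y$ within $L^2$ steps has a geometric tail on the scale $D^{o(1)}$. So from any start, with probability at least $1-D^{-3}$, the jump chain visits no vertex more than $L^\varepsilon$ times in $L^2$ steps.

The time of the $n$th jump is $\sum_{j<n}\tau_{X_j}\mathsf e_j$, where $X_j$ is the jump chain and the $\mathsf e_j$ are iid exponentials. Since $\beta>d$, whp $\max\tau\le L^{1-3\varepsilon}$. Truncate $\tau$ at this level and the $\mathsf e_j$ at $L^\varepsilon$.

The jump chain is independent of $\tau$. Given a path as above, the jump time is a sum over vertices of independent terms bounded by $L^{1-\varepsilon}$. Its mean is $n\mu$ for a deterministic $\mu\asymp1$, and its variance is at most $CnL^\varepsilon$. For $n\le2L^{2-2\varepsilon}$, Bernstein's inequality bounds the probability of a deviation $\mu L/3$ by $2e^{-cL^\varepsilon}$.

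Take $s=(j+\frac12)\mu L$ with $j=\lfloor L^{1-2\varepsilon}\rfloor$. Outside the exceptional events, the number of jumps by time $s$ lies strictly between $jL$ and $(j+1)L$, so the chain is not at its starting point. Summing over starting points and applying Markov's inequality gives $\operatorname{tr}e^{s\mathcal K}\le1/2$ whp. But $\operatorname{tr}e^{s\mathcal K}\ge1-De^{-\gamma_*s}$. Hence $\gamma_*\le\log(2D)/s\le L^{-2+3\varepsilon}$. ∎

## Appendix D: Proof of Theorem 3

The drift comes from one finite graph.

**Lemma 2.** *Under the assumptions of Theorem 3, there is a connected $\varphi$-regular graph $H$ with edges $e,e'$ such that $\mathbb E\log(Q_{e'}/Q_e)<0$.*

We prove the lemma in Steps 1–3 and the theorem in Step 4.

### 1. A moment mismatch

Let $(\omega_1,\dots,\omega_\varphi)$ be a row of $P$. The variable $\omega_1$ has a finite negative moment. The moments $\nu_k=\mathbb E\omega_1^k$ decrease strictly to $0$, and $\varphi\nu_k<1$ for $k\ge2$.

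Put independent copies of $\omega_1$ on the edges of a $\varphi$-ary tree. Let $W_n$ be the sum, over paths from the root to depth $n$, of the products along the paths. This martingale converges in every $L^k$ to a limit $W$ of mean one [16]. Put $X=\omega_1W$ with independent factors. Then $W\overset{d}=X_1+\dots+X_\varphi$ for independent copies $X_i$ of $X$.

The probability that $W=0$ equals its own $\varphi$th power, so it vanishes. The function $F(v)=\mathbb P(W\le e^{-v})$ tends to zero and satisfies

$$F(v)\le2\,\mathbb P(\omega_1\le e^{-v/2})^2+2F(v/2)^2 .$$

Hence $F$ is integrable on $(0,\infty)$, and $\mathbb E|\log W|<\infty$.

We claim that some joint moment of $(W\omega_1,\dots,W\omega_\varphi)$ differs from that of $(X_1,\dots,X_\varphi)$. Suppose not, and put $\mu_k=\mathbb EX^k$ and $s_k=\mathbb EW^k$. Computing $\mathbb E[(W\omega_1)^kW]$ in two ways gives

$$\nu_ks_{k+1}=\mu_{k+1}+(\varphi-1)\mu_k\mu_1,\qquad\nu_k=\mu_k/s_k .$$

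Here $s_{k+1}$ is $\varphi\mu_{k+1}$ plus a polynomial in lower moments, and $\varphi\nu_k\ne1$ for $k\ge2$. So $\mu_1$ and $\mu_2$ determine all moments. The variable $X$ is nonconstant, and the gamma law with the same mean and variance obeys the same recursion. Thus $X$ has gamma moments, and $\mathbb E\prod_l\omega_l^{i_l}=\prod_l\mu_{i_l}/s_{|i|}$ are Dirichlet moments. The row is therefore Dirichlet.

We finish with Kotlarski's argument [17]. Let $\chi$ be the characteristic function of $\log w$ divided by that of the logarithm of the corresponding gamma variable, which never vanishes. The law of $(w_1/w_3,w_2/w_3)$ gives $\chi(s)\chi(t)\chi(-s-t)=1$. Hence $\chi(s)=e^{ics}$ for a real $c$, and $w$ is gamma distributed. This contradiction proves the claim.

### 2. A biased pattern

A *pattern* is a finite simple acyclic graph, completed by dangling input and output edges so that all degrees equal $\varphi$. It has equally many inputs and outputs. Feed the inputs with independent copies of $X$. At each vertex $x$, let $\pi(x)$ be the total incoming flow, and split it according to an independent row $\omega$.

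Start with a vertex $v$ whose incoming edges are all inputs. For $l\le\varphi$, let its $l$th edge begin a path through $r_l\ge1$ new vertices, and let all these paths end at one vertex $y_0$. Continue with a path $y_0\to\dots\to y_n$. All other edges dangle. Then

$$Y:=\pi(y_0)=\sum_l(\Phi_lW\omega_l+B_l).$$

Here $\Phi_l$ is a product of $r_l$ independent copies of $\omega_1$. The pairs $(\Phi_l,B_l)$ are independent of each other and of $(W,\omega)$. If each $W\omega_l$ is replaced by $X_l$, the sum has the law of $W$.

Let $k$ be the lowest degree at which joint moments differ in Step 1, and let $\Delta_i$, $|i|=k$, be the differences. Then $\mathbb EY^j=\mathbb EW^j$ for $j<k$, and

$$\mathbb EY^k-\mathbb EW^k=\sum_{|i|=k}\binom ki\Delta_i\prod_l\nu_{i_l}^{r_l}.$$

The $\nu_j$ are distinct, so the products are linearly independent functions of $(r_l)$. Fix $(r_l)$ for which the sum is nonzero.

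Along the last path, $\pi(y_n)=\Omega_n(Y+R_n)$ with $R_n=\sum_{j\le n}V_j/\Omega_j$. Here $\Omega_j$ is the product of the first $j$ transition probabilities, and $V_j$ is a sum of $\varphi-1$ copies of $X$. Replacing $Y$ by $W$ again gives the law of $W$. Frullani's formula yields

$$\epsilon_n:=\mathbb E\log\pi(y_n)-\mathbb E\log W=\int_0^\infty\big(\mathbb Ee^{-tW}-\mathbb Ee^{-tY}\big)\,\mathbb Ee^{-tR_n}\,\frac{dt}t .$$

The integral converges absolutely because $\log W$ and $\log Y$ are integrable. Since $R_n\to\infty$, we have $\epsilon_n\to0$.

We show that $\epsilon_n\ne0$ for large $n$. On some interval $(0,t_0)$ the bracket has constant sign and modulus at least $ct^k$. Since $R_n\le e^{Cn}$ with probability at least $1/2$, this interval contributes at least $e^{-C'n}$ in modulus. The rest of the integral is at most $C\,\mathbb Ee^{-t_0R_n}$. For any $K$ and $j$,

$$\mathbb Ee^{-t_0R_n}\le\mathbb P\big(\Omega_{\lfloor n/2\rfloor}>1/K\big)+\big(\mathbb Ee^{-t_0KV_1}\big)^{n/2}\le K^j\nu_j^{\lfloor n/2\rfloor}+\big(\mathbb Ee^{-t_0KV_1}\big)^{n/2}.$$

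Taking $j$ and $K$ large shows that the rest decays faster than any exponential.

Either some $\epsilon_n>0$, or $\epsilon_n<\epsilon_{n'}$ for some $n<n'$. In both cases we have a pattern with a directed path from a vertex $x$ to a vertex $y$ such that

$$\mathbb E\log\big(\pi(y)/\pi(x)\big)>0.\tag{D1}$$

### 3. Closing the pattern

Let the pattern have $M$ inputs. A *block* has layers $0,\dots,k$, each a copy of $\{1,\dots,\varphi\}^k$, where $k$ is now a large parameter. The word $(i_1,\dots,i_k)$ points to all words $(i_2,\dots,i_k,i)$ of the next layer. Exactly one path joins each vertex of the first layer to each vertex of the last.

Arrange $\ell\ge3$ blocks in a cycle. Identify the last layer of each block with the first layer of the next by an independent uniform bijection. In the last layer of block $\ell$, choose words $z_1,\dots,z_M$ with distinct prefixes of length $\lceil k/2\rceil$. Cut one outgoing edge of each $z_i$, choosing edges with distinct heads. Connect the tails to the inputs of the pattern and its outputs to the heads. The result is a connected $\varphi$-regular graph.

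Normalize $\pi$ so that each interface between blocks has total mass $\varphi^k$. The transfer matrices of blocks $2,\dots,\ell$ are iid stochastic matrices with positive entries, so their product forgets its input. Thus, as $\ell\to\infty$, the values of $\pi$ on the last layer differ by $o(1)$ in probability from the values $\tilde\pi$ obtained by feeding the constant $1$ into block $2$. The latter are independent of the weights in the pattern and of the rows at the $z_i$.

If a block receives the input $(p_i)$, its output at $z$ is

$$\sum_ip_iT_{iz}=W_k(z)+\sum_i(p_i-1)T_{iz},$$

where $T_{iz}\ge0$ is the path weight and $W_k(z)$ is a copy of $W_k$. For $\tilde\pi$, the $p_i$ are independent of the block, exchangeable, and of fixed sum $\varphi^k$. They therefore have mean one and nonpositive correlations.

Let $v_j$ be their variance at block $j$. The last sum is then orthogonal to $W_k(z)$ and has second moment at most $(\varphi\nu_2)^kv_j$. Hence

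$$v_{j+1}\le\operatorname{Var}W+(\varphi\nu_2)^kv_j .$$

So the $v_j$ are bounded, and $\tilde\pi(z)-W_k(z)\to0$ in $L^2$ as $k\to\infty$, uniformly in $\ell$.

The ancestor trees of the $z_i$ are disjoint to depth $\lfloor k/2\rfloor$, and $W_k-W_{\lfloor k/2\rfloor}\to0$ in $L^2$. Letting $\ell\to\infty$ and then $k\to\infty$, the flows entering the pattern converge in law to independent copies of $X$, independent of its weights.

The variable $\log(\pi(y)/\pi(x))$ is bounded below by the sum of $\log\omega$ along the path from $x$ to $y$, which has a fixed integrable law. By Fatou's lemma, (D1) holds for some finite $k$ and $\ell$, and hence for some choice of the bijections. Call this graph $H$. Take $e$ leaving $y$ and $e'$ leaving $x$. Since $\mathbb E\log\omega_e=\mathbb E\log\omega_{e'}$, Lemma 2 follows. ∎

### 4. Two wells in an expander

The ratio $Q_{e'}/Q_e$ and its inverse are bounded by finite products of factors $1/\omega$. Hence for some small $s\in(0,1]$,

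$$\vartheta:=\mathbb E(Q_{e'}/Q_e)^s<1,\qquad\mathbb E\omega_1^{-s}<\infty .$$

Deleting $e$ and $e'$ leaves $H$ connected, since otherwise $Q_e=Q_{e'}$.

Take undirected $\varphi$-regular expanders on $n$ vertices with two disjoint tree-shaped balls of radius $r=\lfloor c\log n\rfloor$, centered at $o_1$ and $o_2$. Random regular graphs provide these for small $c$. Regard each edge as a pair of opposite edges.

Replace each edge $\{u,v\}$ of the two trees, with $u$ nearer the center, by $\ell$ copies of $H\setminus\{e,e'\}$. Join them by the pairs of edges

$$\{u\to e_1^+,\ e_1^-\to u\},\qquad\{e_i'^-\to e_{i+1}^+,\ e_{i+1}^-\to e_i'^+\},\qquad\{e_\ell'^-\to v,\ v\to e_\ell'^+\}.$$

The new graph is $\varphi$-regular and has $D=(1+o(1))n$ vertices. Edges were replaced by connected pieces of bounded size, so for fixed $\ell$ it is an expander.

Consider the jump chain in one tree, reflected at depth $r$. Each displayed pair is then a cut, so its two edges carry equal stationary flows. Within each copy, the flow is therefore proportional to the stationary flow of $H$ with the same weights. Crossing a copy outward multiplies the flow by an independent copy of $Q_{e'}/Q_e$. Crossing a tree vertex multiplies it by a ratio of two transition probabilities.

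Let $\Theta$ be the total flow into depth $r$, divided by the stationary mass of the center. Since $s\le1$,

$$\mathbb E\Theta^s\le(C\vartheta^\ell)^r,$$

with $C$ independent of $\ell$. For large $\ell$, whp $\Theta\le D^{-A-2}$ in both trees.

The number $\Theta$ is the expected number of arrivals at depth $r$ during one excursion from the center. It therefore bounds the probability of reaching depth $r$ before returning. Up to that moment the reflected chain agrees with the original one. So whp the continuous-time chain started at either center needs mean time at least $2D^{A+1}$ to reach depth $r$.

Let $t_y$ be the hitting time of $y$. For every $y$, the chain from at least one of the two centers must reach depth $r$ by time $t_y$. By the eigentime identity [18], $\sum_ym(y)\mathsf E_xt_y=\sum_j1/\lambda_j$ for every starting point $x$. Hence

$$2D^{A+1}\le\sum_ym(y)\big(\mathsf E_{o_1}t_y+\mathsf E_{o_2}t_y\big)=2\sum_j\frac1{\lambda_j}\le\frac{2D}{\gamma_*}.$$

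This gives $\gamma_*\le D^{-A}$. ∎
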